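\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
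\newcommand{\hL}{\widehat{\mathbf{L}}}
\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bPi}{\bm{\Pi}}

\begin{document}
\title{An optimal diagonal for the adjacency spectral embedding of sparse stochastic blockmodel graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a spectral embedding can reproduce the block memberships of a stochastic blockmodel graph with bounded, equal expected degrees. We prove a lower bound on the square error of linear readouts that holds for every symmetric matrix built locally from the graph. We then show that the bound is attained by modifying the diagonal of the adjacency matrix, with matrix-valued entries in the general directed case. For undirected graphs the optimal diagonal is a multiple of the degree. For directed models of rank two it is an explicit constant, and a bounded number of degree-regularized singular vectors come arbitrarily close to the bound. This constant changes the detection threshold. With it the singular value decomposition succeeds down to the Kesten--Stigum threshold, while with a zero diagonal every local reweighting of the edges needs up to twice the signal-to-noise ratio.
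\end{abstract}

\section{Background and Overview}
A common way to study a network is to turn its nodes into points. One chooses a matrix that represents the graph, computes some of its eigenvectors or singular vectors, and analyzes their rows as multivariate data. Many matrices are in use, and they can give quite different pictures of the same graph. It is natural to ask which one is best.

The usual testing ground is the stochastic blockmodel, in which the probability of an edge depends only on the hidden blocks of its endpoints. \citet{STFP} embedded a directed blockmodel graph by concatenating the left and right singular vectors of its adjacency matrix, and proved that square error clustering of the result is consistent. They left open the choice between the adjacency matrix and the Laplacian. They also observed that the diagonal may be altered, as \citet{MPC} and \citet{ST} had proposed, and that no optimal diagonal was known.

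In their dense setting the unaltered matrix already clusters perfectly \citep{LSTAP}. We therefore study both questions for graphs of bounded expected degree, where every method has an error of constant order. We take all blocks to have the same expected degrees, so that nothing can be learned about a node by counting its neighbors.

Our first result, Theorem~\ref{thm:main}, identifies the smallest square error that a spectral embedding can achieve. The competing matrices may have entries that are arbitrary functions of bounded neighborhoods, and the dimension may be any $o(n)$. The minimum is given by a recursion on a Poisson tree. It is attained by a diagonal modification of the adjacency matrix, which is matrix-valued for general directed models.

For directed graphs the diagonal has a particular role. The singular value decomposition commutes with separate permutations of the rows and the columns, so it does not use the fact that row $u$ and column $u$ belong to one node. A nonzero diagonal supplies this information. Consider a model of rank two with mean out-degree $c$ and signal strength $\theta$, in which the sending and receiving traits of a node have correlation $r$. With a zero diagonal the embedding is uninformative whenever $c\theta^2\le1$, however the edges are locally reweighted (Corollary~\ref{cor:hollow}). Algorithm~\ref{alg} adds a constant to the diagonal. Theorem~\ref{thm:loops} shows that it is informative as soon as
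\[
c\theta^2(1+r^2)>1,
\]
and that its error approaches the minimum over all spectral embeddings.

\begin{algorithm}[t]
\begin{algorithmic}
\STATE \textbf{Input}: $\bA\in\{0,1\}^{n\times n}$, with out- and in-degree matrices $\bD_+$ and $\bD_-$.
\STATE \textbf{Parameters}: $s\in(0,1)$, $r\in(-1,1)$ and a dimension $d$.
\STATE \textit{Step 1}: Set $\beta=\dfrac{1-s^2}{s^2(1-r^2)}$ and $\gamma=\dfrac{r(1-s^2)}{s(1-r^2)}$.
\STATE \textit{Step 2}: Form $\bL=(\bD_++\beta\bI)^{-1/2}(\bA+\gamma\bI)(\bD_-+\beta\bI)^{-1/2}$.
\STATE \textit{Step 3}: Let $\mathbf U,\mathbf V$ hold the $d$ leading left and right singular vectors of $\bL$.
\RETURN $\sqrt n\,[(\bD_++\beta\bI)^{-1/2}\mathbf U\mid(\bD_-+\beta\bI)^{-1/2}\mathbf V]$.
\end{algorithmic}
\caption{Embedding a directed graph with self-loops of weight $\gamma$.}
\label{alg}
\end{algorithm}

Earlier work at bounded degree has mostly asked when a spectral method beats chance. \citet{BLM} proved that the non-backtracking matrix does so above the threshold of \citet{KS}, and \citet{LMR} extended this approach to general models. \citet{SKZ} proposed the Bethe Hessian, a degree modification of the diagonal related to the work of \citet{WF}. \citet{SZ} analyzed it, and \citet{DM} recently found its limiting overlap for every mean degree above one, at the standard value of its parameter. \citet{DCT} advocated another value on heuristic and numerical grounds. Their value is the one that we prove optimal for undirected graphs.

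For directed graphs, Algorithm~\ref{alg} with $\gamma=0$ uses the regularized matrix of \citet{RQY}. \citet{SP} added the identity to $\bA$ as a heuristic before symmetrizing. \citet{CS} used eigenvectors of $\bA$ in place of singular vectors, and their condition reads $c\theta^2r^2>1$ in the model above. Thus the signal-to-noise ratio of Algorithm~\ref{alg} is the sum of those of the two earlier approaches.

Particular embeddings have been compared at growing degree \citep{TP}, and optimal spectral methods are known for phase retrieval \citep{LAL}. To our knowledge no spectral embedding had been shown to be the most accurate one for a bounded-degree blockmodel.

Our proofs use several known tools. The scalar tree recursion is the electrical network formula of \citet{EKPS}. We count outlying singular values with the polynomial method of \citet{CGTV}, which was recently applied to regular blockmodels in arXiv:2612.17118, and with a cycle expansion of the kind derived heuristically by \citet{MPL}. Our transfer operators are in the spirit of \citet{CK} and \citet{DM}.

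Section~\ref{sec:model} sets out the model and the class of embeddings. Section~\ref{sec:main} contains the two main theorems, and Section~\ref{sec:ext} treats thresholds and the zero diagonal. Section~\ref{sec:und} covers undirected graphs, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:disc} describes the limits of the results. The technical lemmas are proved in the appendices.

\section{Model and Embedding}\label{sec:model}
We call directed edges \emph{arcs}. Distances and balls ignore directions. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. A scalar added to a matrix stands for that multiple of the identity.

\subsection{Sparse Stochastic Blockmodel}
The block memberships $\tau(u)\in[K]$, $u\in[n]$, are independent with law $\rho$, where all $\rho_i>0$. Given $\tau$, the entries $\bA_{uv}$, $u\ne v$, are independent Bernoulli variables with means $c\bW_{\tau(u)\tau(v)}/n$, and $\bA_{uu}=0$. The parameters $K,\rho,c,\bW$ do not depend on $n$. We assume that $\bW$ has positive entries and that
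\[
\sum_j\bW_{ij}\rho_j=\sum_j\rho_j\bW_{ji}=1\quad\text{for all }i .
\]

Choose $\phi:[K]\to\R^{K-1}$ with mean zero and identity covariance under $\rho$, and write $\phi_u=\phi(\tau(u))$. The centered functions of the block of $u$ are the $h^T\phi_u$ with $h\in\R^{K-1}$. There is a unique matrix $\bB$ with
\[
\bW_{ij}=1+\phi(i)^T\bB\phi(j),
\]
and positivity of $\bW$ gives $\|\bB\|<1$.

The model has \emph{rank two} if $\bB=\theta fg^T$ with $\theta>0$ and unit vectors $f,g$. Then $f^T\phi_u$ and $g^T\phi_u$ are the sending and receiving traits of $u$, and their correlation is $r=f^Tg$. The number of blocks is still arbitrary.

\subsection{The Limiting Tree}
Let $\T$ be the random tree with root $o$ in which every node sends arcs to Poisson$(c)$ children and receives arcs from Poisson$(c)$ further children, all independently. The root has a block drawn from $\rho$. A child of a node in block $i$ lies in block $j$ with probability $\bW_{ij}\rho_j$ or $\bW_{ji}\rho_j$, according to the direction of the arc. The symbol $\T$ denotes the tree without its blocks. Given $\T$, the blocks form a stationary Markov chain, and for a child $v$ of $u$,
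\begin{equation}\label{eq:markov}
\E[\phi_v\mid\T,\tau(u)]=\bB_v^T\phi_u,\qquad
\bB_v=\begin{cases}\bB&\text{if }u\to v,\\ \bB^T&\text{if }v\to u.\end{cases}
\end{equation}

We use the standard local convergence of the graph to this tree; see \citet{BJR} for the exploration argument. If $F(u)$ depends only on a ball of fixed radius about $u$, with its blocks, and is bounded by a polynomial in the size of that ball, then $n^{-1}\sum_uF(u)\to\E F(o)$ in probability and in mean.

\subsection{Embedding}
Fix integers $k$ and $R$. A \emph{local matrix} is a rule that assigns to each directed graph a real symmetric matrix $\bM$ made of $k\times k$ blocks $\bM_{uv}$. The block $\bM_{uv}$ is zero if $u$ and $v$ are more than $R$ apart. Otherwise it depends only on the isomorphism type of the ball of radius $R$ about $u$, with $u$ and $v$ marked. The rule may depend on the model parameters but not on $n$, and its values need not be bounded.

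Singular vectors of a matrix $\bL$ are covered by taking $k=2$ and
\[
\hL=\begin{pmatrix}0&\bL\\ \bL^T&0\end{pmatrix}.
\]
So the class includes the adjacency matrix, regularized Laplacians, Bethe Hessians, versions with high-degree nodes trimmed, and fixed powers of these.

The empirical eigenvalue distribution of $\bM$ converges in probability to a law $\mu$. Indeed, setting to zero the rows and columns of nodes whose $2R$-ball has more than $L$ nodes leaves a bounded local matrix, whose moments converge. The rank of this change is a small fraction of $n$ when $L$ is large.

A \emph{spectral embedding} is a choice of orthonormal eigenvectors $w_1,\dots,w_d$ of $\bM$ from a negligible part of the spectrum. Precisely, there must be a closed set $F\subset[-\infty,\infty]$ with $\mu(F)=0$ such that every neighborhood of $F$ contains the chosen eigenvalues with high probability. The leading $d=o(n)$ eigenvectors qualify unless $\mu$ has an atom at the top of its support. So do the eigenvectors in a shrinking window about any point that is not an atom. Node $u$ receives the $kd$ coordinates $\sqrt n\,w_i(u,j)$.

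\subsection{Error Criterion}
A \emph{readout} of an embedding is a function
\[
y(u)=\sum_{j=1}^k\alpha_j(u)\sum_{i=1}^d b_{ij}\sqrt n\,w_i(u,j).
\]
Each weight $\alpha_j(u)$ is a function of a ball of fixed radius about $u$, without its blocks; this allows degree normalization. The coefficients may depend on the graph and even on $\tau$, provided that $\sum b_{ij}^2$ is bounded in probability. The error of $y$ as an estimate of $h^T\phi$ is
\[
\err(y,h)=\frac1n\sum_u\bigl(y(u)-h^T\phi_u\bigr)^2 .
\]
The zero readout has limiting error $\|h\|^2$. For a single vector and $\|h\|=1$, the best limiting error is one minus the squared overlap with the planted vector.

\section{Main Results}\label{sec:main}
\subsection{Notation}
For positive semidefinite $\bC$, and with $\bN=(\bI-\bB^T\bB)^{-1}$, put
\[
\psi_{\bB}(\bC)=\bB\bigl[\bN-\bN(\bN+\bC)^{-1}\bN\bigr]\bB^T,\qquad \psi_{\bB}(\infty)=\bB\bN\bB^T .
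\]
This map is increasing and satisfies $0\preceq\psi_{\bB}(\bC)\preceq\bB\bC\bB^T$. For scalars it is $\psi_s(x)=s^2x/(1+(1-s^2)x)$. On $\T$ define
\begin{equation}\label{eq:rec}
\bC^0_u=\infty,\qquad \bC^{\ell}_u=\sum_{v\text{ child of }u}\psi_{\bB_v}(\bC_v^{\ell-1}).
\end{equation}
These matrices decrease in $\ell$ to limits $\bC_u$. The optimal error will be given by
\[
\bOm=\E(\bI+\bC_o)^{-1}.
\]
In rank two, Section~\ref{sec:double} shows that $f^T\bOm f=g^T\bOm g=\E(1+C)^{-1}$. Here $C$ is the largest solution in law of
\begin{equation}\label{eq:scalar}
C=S+\psi_r(S'),\qquad S=\sum_{i=1}^{N}\psi_\theta(C_i),
\end{equation}
where $N$ is Poisson$(c)$, the $C_i$ are independent copies of $C$, and $S'$ is an independent copy of $S$.

Finally, define the local matrix
\begin{equation}\label{eq:Q}
\bQ=\bI+\bD_+\otimes\bB\bN\bB^T+\bD_-\otimes(\bN-\bI)-\bA\otimes\bB\bN-(\bA\otimes\bB\bN)^T .
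\end{equation}
This is a matrix-valued Bethe Hessian. It is obtained from the identity by adding $\left(\begin{smallmatrix}\bI&\bB\\ \bB^T&\bI\end{smallmatrix}\right)^{-1}-\bI$ on the two endpoints of each arc.

\subsection{Main Theorems}
\begin{theorem}\label{thm:main}
Let $h\in\R^{K-1}$.
\begin{enumerate}
\item[(a)] Let $y$ be any readout of any spectral embedding of any local matrix. For every $\epsilon>0$, with high probability $\err(y,h)\ge h^T\bOm h-\epsilon$.
\item[(b)] There is a sequence $\delta_n\to0$, not depending on $h$, such that the eigenvectors of $\bQ$ with eigenvalue at most $\delta_n$ form a spectral embedding. Its dimension is $o(n)$ in probability, and it has a readout with $\err(y,h)\to h^T\bOm h$ in probability.
\end{enumerate}
\end{theorem}

In rank two a scalar diagonal and a bounded dimension suffice.

\begin{theorem}\label{thm:loops}
Suppose that the model has rank two, $|r|<1$ and $c\theta^2(1+r^2)>1$. Let $\epsilon>0$. For every $s<\theta$ close enough to $\theta$ there is $\delta>0$ with the following property. Run Algorithm~\ref{alg} with parameters $s$ and $r$, and let $d$ be the number of singular values of $\bL$ above $s+\delta$.
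\begin{enumerate}
\item[(a)] The expectation of $d$ is bounded in $n$. For each unit vector $h$, with high probability some linear combination $y$ of the output columns has $\err(y,h)\le h^T\bOm h+\epsilon$.
\item[(b)] If also $r>0$ and $c\theta^3(1+r)\le1$, then $d=2$ with high probability, and $y$ may be formed from the second pair of singular vectors alone. For $h=f$ the left vector suffices, and for $h=g$ the right vector suffices.
\end{enumerate}
\end{theorem}

The condition $c\theta^3(1+r)\le1$ holds for any fixed value of $c\theta^2$ once $c$ is large. For $c\ge4$ it holds throughout the range $c\theta^2\le1$ in which a zero diagonal fails.

To prove Theorem~\ref{thm:main} we split $\phi_u$ into its linear prediction from distant nodes and a residual. The residuals have correlations of finite range. The key proposition shows that such a vector is spread over the spectrum of every local matrix, so that no spectral embedding can see it. The predictions form an approximate null vector of $\bQ$. For Theorem~\ref{thm:loops} we show that taking $s<\theta$ moves this vector out of the limiting spectrum, and we count the singular values that lie outside. The lemmas are proved in the appendices.

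\begin{proposition}\label{prop:orth}
Let $\xi_u\in\R^k$ be a bounded function of a ball of fixed radius about $u$, with its blocks. Suppose that on the tree the matrix $\bm\Gamma_{uv}=\E[\xi_u\xi_v^T\mid\T]$ has operator norm at most a constant $C_0$. If $\bPi$ projects onto the span of a spectral embedding, then $\|\bPi\xi\|^2/n\to0$ in probability.
\end{proposition}
\begin{proof}
Let $(\lambda_i,w_i)$ run over all eigenpairs of $\bM$, and consider the finite measures $\nu_n=n^{-1}\E\sum_i\langle\xi,w_i\rangle^2\delta_{\lambda_i}$. We show that they are tight and that each limit point is at most $C_0k\mu$.

Let $\bJ$ project onto the coordinates of nodes whose $2R$-ball has at most $L$ nodes. Then $\E\operatorname{rank}(\bI-\bJ)\le\epsilon_Ln$, where $\epsilon_L\to0$ as $L\to\infty$. There are finitely many types of such balls. So $\bJ\bM$ has bounded entries, and boundedly many nonzero entries in each row and column. For fixed $x\in\R$ the same is true of the local matrix $\bX=(\bM-x)\bJ(\bM-x)$. For a polynomial $p$, local convergence gives
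\begin{align*}
\lim\frac1n\E\|p(\bX)\xi\|^2&=\E\tr[p(\bX)\bm\Gamma p(\bX)]_{oo}\\
&\le C_0\,\E\tr[p(\bX)^2]_{oo}=C_0\lim\frac1n\E\tr p(\bX)^2 .
\end{align*}
Fix $\eta>0$. Since $\bX$ is bounded and positive semidefinite, uniform approximation lets us replace $p(\bX)$ by $(\bX+\eta^2)^{-1/2}$.

Now $\bX\preceq(\bM-x)^2$, so $((\bM-x)^2+\eta^2)^{-1}\preceq(\bX+\eta^2)^{-1}$. The difference of these two inverses has norm at most $\eta^{-2}$ and rank at most that of $\bI-\bJ$. Therefore
\[
\limsup_n\int\frac{\nu_n(d\lambda)}{(\lambda-x)^2+\eta^2}\le C_0k\int\frac{\mu(d\lambda)}{(\lambda-x)^2+\eta^2}+\frac{C_0\epsilon_L}{\eta^2}.
\]
Let $L\to\infty$. The resulting inequality between Poisson integrals holds for all $x$ and $\eta$, so every vague limit point of $\nu_n$ is at most $C_0k\mu$.

For tightness, let $\bPi_t$ be the spectral projection of $\bM$ for $|\lambda|>t$. Then $\|\bPi_t\bJ\|\le\|\bM\bJ\|/t$, while $\E\|(\bI-\bJ)\xi\|^2=O(\epsilon_Ln)$. Let $t\to\infty$ and then $L\to\infty$.

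It follows that $\limsup\nu_n(O)\le C_0k\mu(O)$ for each closed neighborhood $O$ of $F$. The right side can be made arbitrarily small, and Markov's inequality finishes the proof.
\end{proof}

Next we describe the residuals. Conditionally on $\T$, let $\xi_u^\ell$ be the residual of the least squares regression of $\phi_u$ on the $\phi_v$ at distance at least $\ell$ from $u$.

\begin{lemma}\label{lem:tree}
The following hold conditionally on $\T$.
\begin{enumerate}
\item[(i)] $\xi_u^\ell$ is a function of the $\ell$-ball about $u$, with its blocks. It is uncorrelated with $\xi_v^\ell$ when $u$ and $v$ are more than $2\ell$ apart.
\item[(ii)] $\E[\xi_o^\ell(\xi_o^\ell)^T\mid\T]=\E[\xi_o^\ell\phi_o^T\mid\T]=(\bI+\bC_o^\ell)^{-1}$.
\item[(iii)] The limits $x^*_u=\lim_\ell(\phi_u-\xi^\ell_u)$ exist in mean square, and $\bQ x^*=0$.
\item[(iv)] $y^T\bQ y\ge\|y_o\|^2$ for every finitely supported $y$.
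\end{enumerate}
\end{lemma}

Call a node \emph{good} if its $2\ell$-ball is a tree with at most $L$ nodes. On any graph, let $\xi_u^{\ell,L}$ be given by the function in (i) at good nodes, and let it be zero elsewhere. Put $x^{\ell,L}=\phi-\xi^{\ell,L}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Put $e(u)=h^T\xi_u^{\ell,L}$, with $\ell$ larger than the radius of the weights $\alpha_j$. These weights are then bounded on good nodes. For each $j$, consider the vector with entry $\alpha_j(u)e(u)$ at $(u,j)$ and zeros elsewhere. By Lemma~\ref{lem:tree}(i), its conditional covariance on $\T$ has bounded entries and at most $L$ nonzero entries per row. Proposition~\ref{prop:orth} and the Cauchy--Schwarz inequality give $\langle y,e\rangle/n\to0$ in probability. Hence, by Lemma~\ref{lem:tree}(ii),
\[
\err(y,h)\ge\frac{2\langle h^T\phi-y,e\rangle-\|e\|^2}{n}\longrightarrow\E\bigl[1_{\{o\text{ good}\}}h^T(\bI+\bC_o^\ell)^{-1}h\bigr].
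\]
Let $L\to\infty$ and then $\ell\to\infty$.

(b) By local convergence, $\|\bQ x^{\ell,L}\|^2/n\to\E\|(\bQ x^{\ell,L})_o\|^2$. Given $\T$, the mean square of $(\bQ x^{\ell,L})_o$ is $O((1+\deg o)^2)$, uniformly in $\ell$ and $L$. By Lemma~\ref{lem:tree}(iii) and dominated convergence, the limit tends to zero as $L\to\infty$ and then $\ell\to\infty$.

Letting $\ell$ and $L$ grow slowly with $n$, we obtain vectors $x$ and numbers $\delta_n\to0$ such that $\|\bQ x\|\le\delta_n^2\sqrt n$ with high probability and $\err(h^Tx,h)\to h^T\bOm h$ for all $h$. Projecting $x$ onto the eigenvectors with eigenvalue at most $\delta_n$ moves it by at most $\delta_n\sqrt n$. This gives the readout.

It remains to check that $\mu((-\infty,0])=0$ for $\bQ$. Let $\bQ'$ be the principal submatrix on the nodes of degree at most $L$. On $\T$ it is bounded, and Lemma~\ref{lem:tree}(iv) gives $\bQ'\succeq0$ and $[(\bQ'+\eta)^{-1}]_{oo}\preceq\bI$. So its limiting spectral distribution gives mass at most $2\eta$ to $(-\infty,\eta]$. Let $L\to\infty$, using interlacing, and then let $\eta\to0$.
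\end{proof}

We turn to rank two. Index the coordinates of $\hL$ by two \emph{copies} $u^+,u^-$ of each node $u$. Put $\sigma(u^+)=f^T\phi_u$ and $\sigma(u^-)=g^T\phi_u$, and let $\bDel=\operatorname{diag}(\bD_+,\bD_-)+\beta$. With $N$ and $C$ as in Eqn.~\ref{eq:scalar}, and with $\beta$ evaluated at $s=\theta$, define
\[
\kappa=\E\bigl[(\beta+N)\,C/(1+C)\bigr].
\]
From now on $\bPi$ is the spectral projection of $\hL$ for $(s+\delta,\infty)$.

\begin{lemma}\label{lem:mass}
Under the hypotheses of Theorem~\ref{thm:loops}, let $\epsilon\in(0,\kappa)$. For every $s<\theta$ close enough to $\theta$ there is $\delta>0$ such that, with high probability, $\|\bPi\bDel^{1/2}\sigma\|^2\ge2n(\kappa-\epsilon)$.
\end{lemma}

\begin{lemma}\label{lem:count}
The limiting spectral distribution of $\hL$ is supported in $[-s,s]$. For each $\delta>0$, the expected rank of $\bPi$ is bounded in $n$.
\end{lemma}

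\begin{lemma}\label{lem:two}
In the setting of Lemma~\ref{lem:mass}, suppose that $r>0$ and $c\theta^3(1+r)\le1$. Then $\bPi$ has rank two with high probability. The inner product of $\bDel^{1/2}\sigma$ with the leading unit eigenvector of $\hL$ is $o(\sqrt n)$ in probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:loops}]
Let $x(u^+)=f^Tx_u^{\ell,L}$ and $x(u^-)=g^Tx_u^{\ell,L}$. Proposition~\ref{prop:orth} applies to $\bDel^{1/2}(\sigma-x)$, so
\[
\bPi\bDel^{1/2}\sigma=\bPi\bDel^{1/2}x+o(\sqrt n)
\]
in probability. Fix a small $\epsilon'>0$. By Lemma~\ref{lem:tree}(ii) we can choose $\ell$ and $L$ so that $\|\bDel^{1/2}x\|^2\le2n(\kappa+\epsilon')$ with high probability, for all $s$ near $\theta$. Lemma~\ref{lem:mass} and Pythagoras' theorem then give, with high probability,
\[
\|\bDel^{1/2}x-\bPi\bDel^{1/2}\sigma\|^2\le5\epsilon'n .
\]
Since $\bDel\succeq\beta$, the vector $\hat x=\bDel^{-1/2}\bPi\bDel^{1/2}\sigma$ satisfies $\|\hat x-x\|^2\le5\epsilon'n/\beta$. Its two halves are linear combinations of the left and right output columns, respectively.

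Write $h=af+bg+h'$ with $h'$ orthogonal to $f$ and $g$. On the tree $h'^T\phi_u$ is uncorrelated with all other nodes, so its prediction is zero. Thus $h^Tx_u^{\ell,L}=ax(u^+)+bx(u^-)$ at good nodes. The function $y(u)=a\hat x(u^+)+b\hat x(u^-)$ therefore has error at most $h^T\bOm h+\epsilon$ when $\epsilon'$ is small and $\ell,L$ are large. Lemma~\ref{lem:count} bounds $\E d$, and Lemma~\ref{lem:two} gives part (b).
\end{proof}

\section{Extensions}\label{sec:ext}
We first locate the threshold below which $\bOm=\bI$, so that no readout improves on zero. Let $\lambda_*$ be the spectral radius of the map $\Phi(\bX)=\bB\bX\bB^T+\bB^T\bX\bB$ on symmetric matrices. In rank two $\lambda_*=\theta^2(1+r^2)$, with eigenvector $ff^T+gg^T$.

\begin{proposition}\label{prop:ks}
If $c\lambda_*<1$ then $\bOm=\bI$. If $c\lambda_*>1$ then $\bOm\ne\bI$.
\end{proposition}
\begin{proof}
Eqn.~\ref{eq:rec} gives $\E\bC_o\preceq c\,\Phi(\E\bC_o)$, and $\E\bC_o$ is finite. Iterating proves the first claim.

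The second claim is the second moment argument of Kesten and Stigum. Since $\Phi$ preserves the positive semidefinite cone, there is $\bX\ne0$ with $\Phi(\bX)=\lambda_*\bX$. Set $Y_u^0=\bX\phi_u$ and $Y^\ell_u=(c\lambda_*)^{-1}\sum_v\bB_vY_v^{\ell-1}$, summing over children. Eqn.~\ref{eq:markov} gives $\E[Y^\ell_o\mid\tau(o)]=\bX\phi_o$. By the variance formula for Poisson sums, $\bm\Sigma_\ell=\E Y_o^\ell(Y_o^\ell)^T$ satisfies
\[
\bm\Sigma_\ell=\bX^2+(c\lambda_*)^{-2}c\,\Phi(\bm\Sigma_{\ell-1}),
\]
so it stays bounded. Given $\T$, the vector $Y_o^\ell$ is linear in the $\phi_v$ at depth $\ell$. Hence $\E Y_o^\ell(\phi_o-\xi_o^\ell)^T=\bX$, and $\E\|\phi_o-\xi_o^\ell\|^2$ is bounded away from zero. Its limit is $\tr(\bI-\bOm)$.
\end{proof}

The next result shows that the diagonal in Algorithm~\ref{alg} cannot be replaced by any local weighting of the arcs.

\begin{corollary}\label{cor:hollow}
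Suppose that the model has rank two and $c\theta^2\le1$. Let $\bA'$ be a matrix with $\bA'_{uv}=0$ whenever $\bA_{uv}=0$, such that $\bM=\widehat{\bA'}$ is local. For every $h$ and $\epsilon>0$, every readout of a spectral embedding of $\bM$ has $\err(y,h)\ge\|h\|^2-\epsilon$ with high probability.
\end{corollary}
\begin{proof}
Join $u^+$ to $v^-$ for each arc $u\to v$. The matrices $\bM$ and $\bX$ in the proof of Proposition~\ref{prop:orth} act within the components of this graph. That proof therefore needs the bound on $\bm\Gamma$ only within each component.

In the limit, a component is a Poisson$(c)$ Galton--Watson tree on which $\sigma$ has covariance $\theta^{\text{distance}}$. The proof of Lemma~\ref{lem:tree} applies to it, with the recursion $C=\sum_i\psi_\theta(C_i)$. Since $\psi_\theta(x)<\theta^2x$ for $x>0$, taking expectations shows that $C=0$. So $\sigma$ is a mean square limit of residuals whose covariance has finite range within each component.

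Write $h=af+h'$ with $h'\perp f$. As $\bB^Th'=0$, the values $h'^T\phi_u$ at distinct copies $u^+$ of one component are uncorrelated. Let $e(u)=1_{\{u\text{ good}\}}h^T\phi_u$, with $\ell$ larger than the radius of the weights. The last two observations show that $\alpha_1e$, placed on the copies $u^+$, has projection $o(\sqrt n)$ on the embedding. The same argument with $g$ applies to $\alpha_2e$ on the copies $u^-$. Hence $\langle y,e\rangle=o(n)$, and we conclude as in Theorem~\ref{thm:main}(a).
\end{proof}

\section{Undirected Version}\label{sec:und}
Now let $\bW$ be symmetric, and let each unordered pair be an edge with probability $c\bW_{\tau(u)\tau(v)}/n$. Let $\bD$ be the degree matrix. Since $\bB$ is symmetric, the problem splits along its eigenvectors, and scalar diagonals suffice for every $K$ and every rank.

\begin{theorem}\label{thm:und}
Let $h$ be a unit eigenvector of $\bB$ with eigenvalue $\theta\ne0$. Let $C$ be the largest solution in law of $C=\sum_{i=1}^N\psi_\theta(C_i)$, with $N$ Poisson$(c)$. For every $\epsilon>0$, every readout of a spectral embedding has $\err(y,h)\ge\E(1+C)^{-1}-\epsilon$ with high probability. For some $\delta_n\to0$, the error $\E(1+C)^{-1}$ is attained in the limit by the $o(n)$ eigenvectors of
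\[
\bA-\theta\bD
\]
whose eigenvalues $\lambda$ satisfy $\theta\lambda\ge1-\theta^2-\delta_n$.
\end{theorem}
\begin{proof}
The limiting tree now has Poisson$(c)$ children per node, with $\bB_v=\bB$ throughout. The proofs of Proposition~\ref{prop:orth}, Lemma~\ref{lem:tree} and Theorem~\ref{thm:main} are unchanged. In an eigenbasis of $\bB$, Eqn.~\ref{eq:rec} is diagonal and $\bQ$ is a direct sum. The summand for $h$ is $\bI-\theta(\bA-\theta\bD)/(1-\theta^2)$.
\end{proof}

For assortative blocks the optimal entry $-\theta\deg(u)$ is negative and of constant order. It is thus quite different from an imputed edge probability such as $\deg(u)/(n-1)$.

\section{An Example}\label{sec:ex}
Give each node a sending trait and a receiving trait, both uniform on $\{\pm1\}$ and equal with probability $0.9$. This is a model with four blocks and $r=0.8$. Let the arc $u\to v$ have probability $13/n$ if the sending trait of $u$ equals the receiving trait of $v$, and $7/n$ otherwise. Then $c=10$ and $\theta=0.3$, so
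\[
c\theta^2=0.9,\qquad c\theta^2(1+r^2)=1.476,\qquad c\theta^3(1+r)=0.486 .
\]
By Corollary~\ref{cor:hollow}, no readout of the leading $o(n)$ singular vectors of $\bA$ improves on zero. The same is true of the spectral embeddings of every locally regularized or trimmed version of $\bA$. The eigenvector condition of \citet{CS} also fails, since $c\theta^2r^2=0.576$.

Theorem~\ref{thm:loops}(b) applies. As $s\uparrow\theta$ its parameters tend to $\gamma\approx6.74$ and $\beta\approx28.1$. So the diagonal should weigh almost seven times as much as an arc. The rescaled second singular vectors are then correlated with the two traits, and their errors approach the least possible for any spectral embedding.

\section{Discussion}\label{sec:disc}
A spectral embedding can recover only the part of a node's block that is linearly predictable from distant nodes, and the right diagonal recovers all of that part. Within the class of local matrices, larger neighborhoods and more elaborate weights bring no further gain.

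Our criterion is the square error of a linear readout, rather than the number of misassigned nodes. Nonlinear processing such as belief propagation is not subject to the bound. Nonsymmetric eigenproblems, and rules whose radius grows with $n$, are also outside the class considered.

Several questions remain. The optimal diagonals depend on model parameters, which we have treated as known. Theorems~\ref{thm:main}(b) and~\ref{thm:und} use $o(n)$ dimensions; we prove that a bounded number suffices only in the setting of Theorem~\ref{thm:loops}, and we single out the second singular pair only under the conditions of part (b). Finally, when expected degrees differ between blocks the neighborhood of a node is itself informative, and the bound would have to take this into account.

\appendix
\section{Proofs of Technical Lemmas}
\subsection{Regression on the Tree}
\begin{proof}[Proof of Lemma~\ref{lem:tree}]
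All moments are conditional on $\T$. Take a finite subtree containing $o$. By Eqn.~\ref{eq:markov}, the vector $\phi_o$ and the vectors $\phi_v-\bB_v^T\phi_u$, for $v$ a child of $u$, are uncorrelated. Their covariances are $\bI$ and $\bI-\bB_v^T\bB_v$. So the inverse covariance of $\phi$ on the subtree is the quadratic form
\[
\|y_o\|^2+\sum_v(y_v-\bB_v^Ty_u)^T(\bI-\bB_v^T\bB_v)^{-1}(y_v-\bB_v^Ty_u),
\]
which is the matrix $\bQ$ of that subtree. Taking the subtree large shows that $\eta=\bQ\phi$ satisfies
\[
\E\eta_u\phi_v^T=1_{\{u=v\}}\bI,\qquad\E\eta_u\eta_v^T=\bQ_{uv}.
\]
The variable $y^T\eta$ has variance $y^T\bQ y$, and its covariance with $\phi_o$ is $y_o$. This gives (iv).

Let $V$ be the set of nodes at distance less than $\ell$ from $u$. The vector $[(\bQ_{VV})^{-1}\eta_V]_u$ equals $\phi_u$ minus a linear function of the $\phi_v$ at distance $\ell$. It is uncorrelated with every $\phi_v$ outside $V$. Hence it is $\xi_u^\ell$, and (i) follows. For $u=o$, both moments in (ii) equal $[(\bQ_{VV})^{-1}]_{oo}$. Eliminating the nodes of $V$ from the outside in by Schur complements gives Eqn.~\ref{eq:rec} and proves (ii).

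The predictions $\phi_u-\xi_u^\ell$ are orthogonal projections onto decreasing subspaces. They converge to the projection onto the intersection of these subspaces, which is the same for all $u$. Each $\eta_u$ is orthogonal to that intersection. Projecting the identity $\eta=\bQ\phi$ proves (iii).
\end{proof}

\subsection{The Doubled Graph}\label{sec:double}
From here on the model has rank two. The \emph{doubled graph} has the copies as its vertices. It has an arc $u^+v^-$ for each $u\to v$, and a \emph{link} $u^+u^-$ for each $u$. Put $s_e=s$ on arcs and $s_e=r$ on links. For $z\ge s$ define
\[
\zeta=\frac{s(z-s)}{1-s^2},\qquad\bH=\frac{s}{1-s^2}\,\bDel^{1/2}(z-\hL)\bDel^{1/2}.
\]
The constants $\beta$ and $\gamma$ were chosen so that
\begin{equation}\label{eq:H}
y^T\bH y=\sum_a(1+\zeta\Delta_a)y_a^2+\sum_{e=ab}\frac{s_e^2y_a^2+s_e^2y_b^2-2s_ey_ay_b}{1-s_e^2}.
\end{equation}
Adding $y_a^2$ to the term of $e=ab$ turns it into $(y_a-s_ey_b)^2/(1-s_e^2)$. In a connected graph with at most one cycle, the edges can be assigned to distinct endpoints. On such a graph, therefore,
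\begin{equation}\label{eq:pos}
\bH\succeq\zeta\bDel\succeq\zeta\beta ,
\end{equation}
and this remains true if one edge carries a complex phase. Taking $z=s$ and using bipartiteness gives $\|\hL\|\le s$ on these graphs. On any graph $\|\hL\|\le1$, because $|\gamma|\le\beta$.

On the doubled tree, Eqn.~\ref{eq:markov} shows that the conditional covariance of $\sigma_a$ and $\sigma_b$ is a product along the path from $a$ to $b$. Each arc contributes $\theta$ and each link contributes $r$. Changing the signs of suitable copies replaces $r$ by $-r$ both here and in $\bH$. So we may take $r\ge0$ in computations on the tree.

Root the doubled tree at a copy of the root, again written $o$. The two choices give the same laws. For $\zeta>0$ let $\bG=\bH^{-1}$. Schur complements give
\begin{equation}\label{eq:green}
\begin{gathered}
C_a=\zeta\Delta_a+\sum_{b\text{ child of }a}\psi_{s_{ab}}(C_b),\\
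\bG_{ob}=\frac1{1+C_o}\prod_{e}\frac{s_e}{1+(1-s_e^2)C_{e}} .
\end{gathered}
\end{equation}
The product is over the path from $o$ to $b$, and $C_e$ refers to the endpoint of $e$ farther from $o$. These formulas hold first for the restrictions of $\bH$ to finite depth, with $C=\infty$ beyond that depth, and then by monotone convergence. We use the same decreasing limit to define $C_a$ when $\zeta=0$.

For $s=\theta$ and $\zeta=0$, the matrix $\bH$ is the inverse covariance of $\sigma$ in the sense of the proof of Lemma~\ref{lem:tree}. The part of $\phi_u$ orthogonal to $f$ and $g$ is uncorrelated with $\sigma$ and with all other nodes. So the regression may be computed from $\sigma$ alone, and Eqn.~\ref{eq:green} becomes Eqn.~\ref{eq:scalar}.

\subsection{Transfer Operators}
Let $Z'$ be a standard complex Gaussian variable. On $L^2([0,\infty),e^{-y}dy)$ define
\[
(P_sF)(|Z|^2)=\E F\bigl(|sZ+\sqrt{1-s^2}\,Z'|^2\bigr).
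\]
This is the radial Mehler operator. It is self-adjoint with a strictly positive kernel. Its eigenfunctions are the Laguerre polynomials, with eigenvalues $1,s^2,s^4,\dots$, so that $P_s=P_{\sqrt s}^2$. A Gaussian integral gives
\begin{equation}\label{eq:mehler}
P_se^{-xy}=\frac{e^{-\psi_s(x)y}}{1+(1-s^2)x}.
\end{equation}

Consider a path from $o$ to $b$ with edges $e_1,\dots,e_j$. The \emph{potential} $p_i$ of its $i$th copy is $\zeta\Delta$ plus the terms $\psi(C)$ from the edges that leave the path there. Eqns.~\ref{eq:green} and~\ref{eq:mehler} give
\begin{equation}\label{eq:path}
\bG_{ob}=\bigl\langle1,\;e^{-p_0y}(s_{e_1}P_{s_{e_1}})e^{-p_1y}\cdots(s_{e_j}P_{s_{e_j}})e^{-p_jy}\bigr\rangle .
\end{equation}

In $\T$ the expected number of paths from the root with $\ell$ arcs of given directions is $c^\ell$, and independent copies of $\T$ hang from the nodes of such a path. At each copy the hanging arcs contribute an independent variable with the law of
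\[
S=\zeta\beta+\sum_{i=1}^N\bigl(\zeta+\psi_s(C_i)\bigr).
\]
Here $N$ is Poisson$(c)$, and the $C_i$ are the values of Eqn.~\ref{eq:green} at the far ends of these arcs. Put $m(y)=\E e^{-Sy}$ and $\bar m(y)=\E e^{-\psi_r(S)y}$.

At an interior node the path either \emph{turns}, using one copy only, or \emph{passes} through the link. Each arc of the path adds $\zeta$ to the potential at both of its ends. After averaging, turns and passes are therefore represented by the trace class operators
\[
\cK_0=cs\,P_{\sqrt s}\,e^{-\zeta y}m\bar m\,e^{-\zeta y}P_{\sqrt s},\qquad
\cK_1=csr\,P_{\sqrt s}\,e^{-\zeta y}mP_rm\,e^{-\zeta y}P_{\sqrt s},
\]
where functions act by multiplication. Both operators are positive semidefinite. Put $\cN=s(\cK_0+r\cK_1)$.

\begin{lemma}\label{lem:cont}
Suppose that $c\theta^2(1+r^2)>1$. As $s\uparrow\theta$ and $\zeta\downarrow0$, the variable $S$ converges almost surely to its value $S_*$ at $(\theta,0)$.
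\end{lemma}
\begin{proof}
The variable $S$ is a decreasing limit of continuous functions of $(s,\zeta)$, so $\limsup S\le S_*$. It is at least its value at $(s,0)$. As $s\uparrow\theta$, this value increases to some $S_-\le S_*$ that solves Eqn.~\ref{eq:scalar}. Proposition~\ref{prop:ks}, applied to the model $\bB=sfg^T$, shows that $S_-$ is not identically zero.

Take any nonzero solution of Eqn.~\ref{eq:scalar}, and form $m$, $\bar m$ and $\cN$ from it with $s=\theta$ and $\zeta=0$. Put $F=-(m\bar m)'=\E Ce^{-Cy}>0$. We have $\log m=-c(1-\E e^{-\psi_\theta(C)y})$. So Eqn.~\ref{eq:mehler} gives $c\theta^2P_\theta F=-m'/m$ and $r^2P_rm'=\bar m'$. Therefore
\[
(m\bar m+r^2mP_rm)\,c\theta^2P_\theta F=-m'\bar m-m\bar m'=F .
\]
Thus $P_{\sqrt\theta}F$ is a positive eigenfunction of $\cN$ with eigenvalue one, and $\|\cN\|=1$. If $S_-\ne S_*$, the kernel of $\cN$ for $S_-$ would be strictly larger than the kernel for $S_*$, and so would its norm. Hence $S_-=S_*$.
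\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
By local convergence of moments, the spectral measure of $\hL$ at the vector $\bDel^{1/2}\sigma/\sqrt{2n}$ converges in probability to a measure $\nu_s$. Its moments $M_q$ are nonnegative, and $M_0=c+\beta$.

Let $\pi_b$ be the product of the $s_e$ on the path from $o$ to $b$. Put $a_\ell=\E\sum_b\Delta_o\bG_{ob}\Delta_b\pi_b$, summing over the copies $b$ whose path contains $\ell$ arcs. Expanding $\bG$ in powers of $\hL$, with all terms nonnegative, gives
\begin{equation}\label{eq:series}
(z-s)\sum_qM_qz^{-q-1}=\zeta\sum_{\ell\ge0}(\theta/s)^\ell a_\ell\qquad(z>s).
\end{equation}
If this is finite then $\nu_s$ is supported in $[-z,z]$. For $z$ beyond the radius of the support, the left side equals $\int(z-s)(z-\lambda)^{-1}\nu_s(d\lambda)$.

Without the factors $\theta/s$ the sum can be evaluated exactly. Note that
\[
\psi_{s_e}(C)=s_e\cdot\frac{s_e}{1+(1-s_e^2)C}\cdot C .
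\]
Iterating Eqn.~\ref{eq:green} with this identity gives $\zeta\sum_b\bG_{ob}\Delta_b\pi_b=C_o/(1+C_o)$. The remainder in the iteration decays geometrically, because $\zeta\Delta_a/C_a$ is bounded below by a positive constant. By Lemma~\ref{lem:cont}, as $s\uparrow\theta$ and $\zeta\downarrow0$,
\begin{equation}\label{eq:flux}
\zeta\sum_\ell a_\ell=\E\frac{\Delta_oC_o}{1+C_o}\longrightarrow\kappa>0 .
\end{equation}

Averaging Eqn.~\ref{eq:path} gives $a_\ell=\langle v,\cN^{\ell-1}v\rangle$ for $\ell\ge1$, where
\[
v=s\sqrt c\,P_{\sqrt s}\,e^{-\zeta y}\Bigl(\bar m\,\E[(\beta+1+N)e^{-Sy}]+r^2mP_r\E[(\beta+N)e^{-Sy}]\Bigr).
\]
The two terms correspond to the two copies of an end node. By Lemma~\ref{lem:cont} the multiplication operators converge strongly. Hence $v$ converges to a positive function, and $\cN$ converges in norm to a compact operator with a strictly positive kernel. The top eigenvalue of the limit is simple and has a positive eigenfunction.

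Let $\Lambda$ be the top eigenvalue of $\cN$, and let $b$ be the squared component of $v$ along its eigenfunction. Then $b\to b_0>0$. Since $\sum a_\ell$ is finite, $\Lambda<1$. So the other eigenvalues stay bounded away from one. Also $a_0$ is bounded. Eqn.~\ref{eq:flux} now says that $\zeta b/(1-\Lambda)\to\kappa$, that is,
\[
1-\Lambda=(1+o(1))\,\zeta/w_0,\qquad w_0=\kappa/b_0 .
\]

Put $\chi=\theta/s-1$ and take $\zeta=\chi w$ with $w>w_0$ fixed. As $s\uparrow\theta$, the right side of Eqn.~\ref{eq:series} is eventually finite and equals
\[
\frac{\zeta b(1+\chi)}{1-(1+\chi)\Lambda}+o(1)\longrightarrow\frac{\kappa w}{w-w_0}.
\]
Let $\tilde\nu_s$ be the image of $\nu_s$ under $\lambda\mapsto x=s(\lambda-s)/((1-s^2)\chi)$. We have shown that $\tilde\nu_s$ is supported in $(-\infty,w_0+o(1)]$, and that
\[
\int\frac{\tilde\nu_s(dx)}{w-x}\longrightarrow\frac{\kappa}{w-w_0}\quad\text{for every }w>w_0 .
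\]
By uniqueness of Stieltjes transforms, $\tilde\nu_s$ converges vaguely to a mass $\kappa$ at $w_0$. Choose $\delta$ so that $\lambda=s+\delta$ corresponds to $x=w_0/2$. Then $\nu_s((s+\delta,\infty))>\kappa-\epsilon$ for $s$ close to $\theta$, which proves the lemma.
\end{proof}

\section{Counting the Outlying Singular Values}
In this appendix $C$ denotes constants that may depend on the model and on $s$.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The first claim follows from $\|\hL\|\le s$ on the doubled tree. We prove that there is a distribution $\nu$, supported in $[-1,1]$, such that for smooth $F$
\begin{equation}\label{eq:exp}
\E\tr F(\hL)=2n\int F\,d\mu+\nu(F)+O(1/n).
\end{equation}
The second claim follows by taking $F\ge0$ equal to zero on $[-s,s]$ and to one on $[s+\delta,1]$.

Expand $\tr\hL^q$ over closed walks in the doubled graph, and group together the walks that differ by a relabeling of nodes. There are at most $(Cq)^q$ classes. Consider a class that visits $j\le q$ nodes and uses $e\ge j-1$ distinct arcs. The weight $\Xi$ of such a walk is a power of $\gamma$ times a product of factors $\Delta_a^{-1}$. It is a function of the degrees of the $2j$ copies, bounded by $C^q$.

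Let $T_a$ be the shift that raises the degree of copy $a$ by one, and put $x=1/n$. Condition on the blocks of the $j$ nodes, and write $\bW_{uv}$ for the entry of $\bW$ at the blocks of $u$ and $v$. Averaging over the arcs to and from one outside node $w$, and over its block, applies the operator
\[
1+x\mathcal A(x)=\E_{\tau(w)}\prod_u\bigl(1+xc\bW_{uw}(T_{u^+}-1)\bigr)\bigl(1+xc\bW_{wu}(T_{u^-}-1)\bigr).
\]
Averaging over all arcs not in the walk applies
\[
\mathcal S(x)=(1+x\mathcal A(x))^{1/x-j}\prod_{(u,v)}\bigl(1+xc\bW_{uv}(T_{u^+}T_{v^-}-1)\bigr),
\]
where the product is over the unused ordered pairs of the $j$ nodes. The contribution of the class to $n^{-1}\E\tr\hL^q$ is
\begin{equation}\label{eq:class}
x^{e-j+1}c^e\prod_{i<j}(1-ix)\;\E\Bigl[\mathcal S(x)\Xi\prod_{\text{arcs used}}\bW_{uv}\Bigr],
\end{equation}
with $\mathcal S(x)\Xi$ evaluated at the degrees within the walk. For complex $|x|\le1/(Cq)$ we have $\|\mathcal A(x)\|=O(q)$ and $\|x\mathcal A(x)\|\le1/2$ on bounded functions. On this disc $\mathcal S$ is analytic, with norm at most $e^{Cq}$.

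Let $p$ be a polynomial of degree $q\ge1$ bounded by one on $[-1,1]$. Its coefficients are at most $C^q$. Hence $n^{-1}\E\tr p(\hL)=\Psi(1/n)$, where $\Psi$ is analytic and bounded by $(Cq)^q$ on the disc. Let $\Psi_D$ be its Taylor polynomial of degree $D=Cq^2$. For a large enough constant in $D$, we have $|\Psi-\Psi_D|\le|x|^2$ on the disc of half the radius.

Since $\|\hL\|\le1$, we have $|\Psi_D(1/n)|\le3$ whenever $1/n\le a$, where $a=1/(8D^2)$. Every point of $[0,a]$ is within $2a^2$ of such a point $1/n$. Markov's inequality for polynomials states that $\sup|\Psi_D'|\le2D^2a^{-1}\sup|\Psi_D|$ on $[0,a]$. It gives first $\sup|\Psi_D|\le6$, and then $\sup|\Psi_D'|\le Cq^8$ and $\sup|\Psi_D''|\le Cq^{16}$. With $\nu(p)=\Psi'(0)$ we obtain
\[
|\nu(p)|\le Cq^8,\qquad\Bigl|\E\tr p(\hL)-2n\int p\,d\mu-\nu(p)\Bigr|\le Cq^{16}/n .
\]
For $1/n>a$ the second bound follows trivially from the first. The Chebyshev coefficients of a smooth function decay faster than any power, so summing these bounds proves Eqn.~\ref{eq:exp}.
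\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We identify $\nu$ on $(s,\infty)$ through the series
\[
\Theta(z)=\sum_{q\ge1}\nu(\lambda^q)z^{-q}/q .
\]
Since $\nu(1)=0$, the Stieltjes transform of $\nu$ is $-\Theta'$. All walk weights are nonnegative because $r>0$. By Eqn.~\ref{eq:class}, only classes with $e=j-1$ or $e=j$ contribute to $\nu$.

\emph{Step 1: trees.} The derivative $\mathcal S'(0)$ is $\mathcal S(0)$ times a polynomial in the shifts whose coefficients have absolute sum at most $Cq^2$. Shifts decrease $\Xi$, and $\mathcal S(0)$ preserves positivity. So the classes with $e=j-1$ contribute at most $Cq^2\int\lambda^qd\mu\le Cq^2s^q$ in absolute value. Their part of $\Theta$ is analytic for $|z|>s$.

\emph{Step 2: cycles.} The arcs of a class with $e=j$ contain exactly one cycle. For a sequence $\omega$ of $\ell$ directions, let $U_\omega$ be the doubled graph of the cycle with these directions, with an independent copy of $\T$ hanging from each node. Let $p(\omega)$ be the number of passes. The mean of $\prod\bW_{uv}$ around the cycle is $1+\theta^\ell r^{p(\omega)}$. The operator $\mathcal S(0)$ adds independent Poisson$(c)$ degrees. So these classes contribute
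\begin{equation}\label{eq:cyc}
\sum_{\ell\ge2}\frac{c^\ell}{2\ell}\sum_\omega\bigl(1+\theta^\ell r^{p(\omega)}\bigr)\,\E\,\Theta_\omega(z)
\end{equation}
to $\Theta$. Here a closed walk of length $q$ has \emph{mass} $\Xi z^{-q}/q$, and $\Theta_\omega$ is the total mass of the closed walks in $U_\omega$ that use all $\ell$ arcs of the cycle. For $\ell=2$ only directed cycles occur.

Fix a real $z>s$. Put a phase $e^{i\vartheta}$ on one arc of the cycle and eliminate the hanging trees. What remains of $\bH$ is a cyclic tridiagonal matrix, given by Eqn.~\ref{eq:H} with the potentials $p_a\ge0$ in place of $\zeta\Delta_a$. Its determinant has the form
\begin{equation}\label{eq:det}
\bigl(t+t^{-1}-2\cos\vartheta\bigr)\prod_e\frac{s_e}{1-s_e^2}.
\end{equation}
With zero potentials $t=\prod_es_e$. The determinant increases with the potentials, so we may take $0<t\le s$.

The total mass of closed walks, counted with their phases, is $-\log\det(\bI-\hL/z)$. Comparing Fourier coefficients in $\vartheta$ shows that the walks of winding number $\pm k$, $k\ge1$, have total mass $2t^k/k$. Here and below, such identities are first applied to finite principal submatrices and then extended by monotone convergence. In particular $t$ is a power series in $1/z$ with nonnegative coefficients.

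\emph{Step 3: the remainder.} Lift $U_\omega$ to its universal cover. Take a stretch of $\ell$ consecutive arcs of the lifted cycle, with end copies $a$ and $b$. Let $\left(\begin{smallmatrix}d_a&-J\\-J&d_b\end{smallmatrix}\right)$ be the Schur complement of $\bH$ on $\{a,b\}$. The entry $J$ depends only on the $\ell-1$ interior nodes and their trees.

By inclusion and exclusion of log-determinants, and by Eqn.~\ref{eq:pos}, the closed walks that visit both $a$ and $b$ have mass
\[
\log\frac{d_ad_b}{d_ad_b-J^2}\le\frac{J^2}{(\zeta\beta)^2}.
\]
A walk of winding number zero that uses every arc of the cycle has a lift covering one of $\ell$ fixed stretches. So the sum of these $\ell$ bounds controls the mass of all such walks.

We also have $t=O(J)$, with a constant depending on $z$. To see this, work in $U_\omega$ and eliminate everything except the images of $a$ and $b$. The determinant of the remaining matrix, of size one or two, is proportional to Eqn.~\ref{eq:det}. Its coefficient of $-2\cos\vartheta$ is $J$ or $Jr/(1-r^2)$. At $\vartheta=\pi/2$ it is bounded below by Eqn.~\ref{eq:pos}. Hence $t+t^{-1}$ is at least a constant times $1/J$.

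The same stretch occurs as a path from the root of $\T$, with the same law of $J$. There $\bG_{ab}\ge J/(\bH_{aa}\bH_{bb})$, and these two diagonal entries are independent of $J$. Since $\sum_b\bG_{ab}^2\le(\zeta\beta)^{-2}$, we get
\[
\sum_\ell c^\ell\sum_\omega\E J^2<\infty\quad\text{for every }z>s .
\]
Consequently, replacing $\Theta_\omega$ by $2t/(1-t^2)$ in Eqn.~\ref{eq:cyc} changes the sum by a function analytic for $|z|>s$. Indeed, the change is a difference of power series in $1/z$ with nonnegative coefficients, each convergent for real $z>s$.

\emph{Step 4: determinants.} Around the cycle,
\[
\tr\prod_{e=ab}\bigl(s_eP_{s_e}e^{-p_by}\bigr)=\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{t+t^{-1}-2\cos\vartheta}=\frac{t}{1-t^2}.
\]
For the first equality, write each $P_{s_e}$ using its Gaussian kernel on $\mathbb C$, and project onto radial functions by averaging over a rotation $\vartheta$. The resulting Gaussian integral is $\prod_es_e(1-s_e^2)^{-1}$ divided by Eqn.~\ref{eq:det}.

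Each sequence of turns and passes with an even number of turns comes from exactly two sequences $\omega$. Averaging over the trees therefore gives, for any real $\varrho$,
\[
c^\ell\sum_\omega\varrho^{p(\omega)}\,\E\frac t{1-t^2}=\tr(\cK_0+\varrho\cK_1)^\ell+\tr(-\cK_0+\varrho\cK_1)^\ell\qquad(\ell\ge3).
\]
The maps $\psi_{s_e}$ send the right half-plane into a bounded part of itself. By Vitali's theorem $S$ extends analytically to $\operatorname{Re}z>s$, with positive real part. So $\cK_0$ and $\cK_1$ extend analytically in trace norm. They tend to zero as $z\to\infty$. For large $z$ we conclude that
\[
\Theta(z)=-\sum_{\cK}\log\det(1-\cK)+\Theta_0(z),
\]
where $\cK$ runs over the four operators $\pm\cK_0+\cK_1$ and $\theta(\pm\cK_0+r\cK_1)$, and $\Theta_0$ is analytic for $\operatorname{Re}z>s$. By analytic continuation and Stieltjes inversion, $\nu$ on $(s,\infty)$ is the counting measure of the real zeros of these four determinants, with multiplicity.

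\emph{Step 5: the zeros.} Eqn.~\ref{eq:mehler} gives $P_rm\le\bar m$. By the Cauchy--Schwarz inequality,
\[
\langle mF,P_r(mF)\rangle\le\langle F^2,mP_rm\rangle\le\langle F^2,m\bar m\rangle .
\]
Thus $\cK_1\preceq r\cK_0$ for real $z>s$. The two operators with a minus sign are therefore negative semidefinite and give no zeros. The other two are at most $(1+r)csP_s$, so their second eigenvalues are at most $(1+r)cs^3<1$.

The kernels of these two operators are positive and have strictly negative derivative in $z$. So their top eigenvalues are simple and have strictly negative derivative. Each determinant thus has at most one zero in $(s,\infty)$, and that zero is simple.

The operator $\theta(\cK_0+r\cK_1)=(\theta/s)\cN$ does give a zero $z_2$. Otherwise Eqn.~\ref{eq:series} would be finite for all $z>s$, contrary to Lemma~\ref{lem:mass}. The same equation shows that $\nu_s$ has no mass above $z_2$, so $z_2>s+\delta$. The kernel of $\cK_0+\cK_1$ is strictly larger, so this operator gives a zero $z_1>z_2$.

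By Eqn.~\ref{eq:exp}, the expected number of eigenvalues of $\hL$ near each of $z_1$ and $z_2$ tends to one. The expected number in any compact subset of $(s,\infty)\setminus\{z_1,z_2\}$ tends to zero. It follows that the mass of $\nu_s$ above $s$ is an atom at $z_2$. So with high probability there is an eigenvalue near $z_2$.

For $z_1$, repeat the derivation of Eqn.~\ref{eq:series} with $\sigma$ replaced by the all-ones vector. The $\ell$th term becomes $\langle v',(\cK_0+\cK_1)^{\ell-1}v'\rangle$ for a positive function $v'$. The series converges for $z>z_1$ and diverges for $s<z<z_1$. So the support of the limiting spectral measure contains $z_1$ or $-z_1$. As the spectrum of $\hL$ is symmetric, with high probability there is an eigenvalue near $z_1$.

A count that is at least one with high probability, and whose mean tends to one, equals one with high probability. Hence $\bPi$ has rank two. Since $\nu_s$ has no mass near $z_1$, the leading eigenvector is asymptotically orthogonal to $\bDel^{1/2}\sigma/\sqrt n$.
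\end{proof}

\end{document}
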